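# Globally Pareto Efficient Fairness for Linear Models: Tight Running Times from Extraction to Tracing

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness objectives that compare the losses of different groups are non-convex even when the loss is convex. Gradient methods for the accuracy–fairness trade-off therefore guarantee only stationarity. This paper studies what global efficiency costs for linear models of norm at most $R$. We give an algorithm that traces the entire Pareto frontier to additive error $\epsilon$, with a single linear model at each point, in time $\exp(\tilde O(R^2\epsilon^{-2/3}))$ times a polynomial in the input size. It handles any fixed number of groups, any Lipschitz fairness criteria, and any loss with a Lipschitz second derivative, convex or not. The best published bound we know of, even for one non-convex objective, has $\epsilon^{-2}$ in the exponent. For logistic regression, we also show that a weighted sum of the loss and the squared fairness gaps can be minimized globally with exponent $\tilde O(R^2\epsilon^{-1/2})$, provided a global minimizer has norm at most $R$. Under the Exponential Time Hypothesis, both exponents are optimal for their classes of losses up to logarithmic factors, already for equality of opportunity between two groups.

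## 1 Introduction

A classifier that makes decisions about people is judged on its accuracy and on how evenly its errors fall across groups. These goals conflict, so one would like to see all the best compromises before choosing one. Kamani, Forsati, Wang and Mahdavi [15] formalize this as *Pareto efficient fairness* (PEF). Their objective vector consists of the overall loss and penalties on the differences between group losses. They seek one efficient classifier (*extraction*) and then the whole frontier (*tracing*), without relaxing the penalties and without randomizing over classifiers.

A difference of convex losses is not convex, and for non-convex objectives their descent method is guaranteed only to approach Pareto stationarity. This is much weaker than efficiency. With two groups and a squared penalty, for example, every model with equal group losses is Pareto stationary, however inaccurate it is. This leaves the main question open: *how much computation does it take to find a globally efficient classifier, and to find all the efficient trade-offs?*

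Existing global guarantees need extra structure. Khalili et al. [16] solve the two-group equalized-loss problem by convex programming, assuming that neither group is disadvantaged at its own optimal model. Komiyama et al. [17] exploit the quadratic form of least squares. Reduction methods [1, 5] assume an oracle for the weighted non-convex problem and return a mixture of models.

Without such structure, the best published bound we know of is due to Zhang et al. [27]. They minimize one Lipschitz non-convex risk in time $\exp(\tilde O(R^2\epsilon^{-2}))$ times a polynomial. If the loss has a Lipschitz derivative, enumerating only the directions of large curvature, as in [25], lowers $\epsilon^{-2}$ to $\epsilon^{-1}$. That argument stops there because it ignores the indefinite quadratic term in the remaining directions.

**Contributions.** Write a running time as $\exp(\tilde O(R^2\epsilon^{-p}))\,\mathrm{poly}(n,d)$, for $n$ samples in dimension $d$. We prove the following exponents. The lower bounds assume the Exponential Time Hypothesis (ETH) and match in both $R$ and $\epsilon$, up to logarithmic factors.

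| Task | Loss | Groups | $p$ | Matching lower bound for |
|---|---|---|---|---|
| Whole frontier | Lipschitz | fixed | $2$ | hinge loss |
| Whole frontier | Lipschitz derivative | fixed | $1$ | squared hinge loss |
| Whole frontier | Lipschitz second derivative | fixed | $\mathbf{2/3}$ | cubed hinge loss |
| Prescribed bounds on loss and gaps | Lipschitz derivative | any | $1$ | logistic loss |
| Weighted sum with a global minimizer in the ball | four bounded derivatives | any | $\mathbf{1/2}$ | logistic loss |

The upper bounds with $p=2$ and $p=1$ follow from standard ideas. The new ingredients are these.

- **Tracing with exponent $2/3$.** We treat the quadratic term with a semidefinite relaxation that is penalized by its Frobenius norm. Its solution either rounds accurately for all groups at once, or has an eigenvector that correlates with the unknown classifier. The second case can occur only a bounded number of times.
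- **Extraction with exponent $1/2$.** Once the scores are close to those of a global minimizer, the negative gradient points towards that minimizer, up to a fourth-order error. Gradient descent with a few guessed corrections then succeeds.
- **Matching lower bounds.** They hold on explicit datasets, for the equality-of-opportunity objectives of [15].

One case is not settled. For tracing with the logistic loss and a fixed number of groups, we show only that the optimal exponent lies between $1/2$ and $2/3$.

**Organization.** Section 2 sets up the problem and treats extraction. Section 3 gives the tracing algorithm, and Section 4 the lower bounds. Section 5 discusses further related work, and Section 6 concludes. The proofs are in Appendix A.

## 2 Pareto Efficient Fairness

The data are feature vectors $x_1,\dots,x_n\in\mathbb R^d$ with $\|x_i\|\le1$, together with labels and group memberships. The models form the Euclidean ball $\mathcal W=\{w:\|w\|\le R\}$, where $R\ge1$. Throughout, $0<\epsilon\le1/2$.

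A *cell* is a non-empty set of samples, such as the positive examples of one group. Given cells $\mathcal S_1,\dots,\mathcal S_k$, which may overlap, write $\mathbb E_j$ for the average over $i\in\mathcal S_j$ and set
$$F_j(w)=\mathbb E_j\,\ell_{ij}(\langle x_i,w\rangle),\qquad F=(F_1,\dots,F_k).$$
The labels enter through the functions $\ell_{ij}$, which need not be convex. Typically $\ell_{ij}(z)=\ell(y_iz)$.

**Definition 1 (Regularity).** For an integer $\beta\ge1$, a function $\ell:\mathbb R\to\mathbb R$ is *$\beta$-regular* if $\ell^{(\beta-1)}$ exists and is $1$-Lipschitz, and $|\ell^{(j)}(0)|\le1$ for $0\le j<\beta$.

Up to a constant factor, $(1-z)_+^\beta$ is $\beta$-regular. The logistic loss $\log(1+e^{-z})$ and the sigmoid are $\beta$-regular for $\beta=1,2,3$.

**Definition 2 (Cover and frontier).** A finite set $\mathcal C\subset\mathcal W$ is an *$\epsilon$-cover* if every $w\in\mathcal W$ has some $\hat w\in\mathcal C$ with $\|F(\hat w)-F(w)\|_\infty\le\epsilon$. It is an *$\epsilon$-frontier* for an objective vector $\mathrm h$ if every $w\in\mathcal W$ has some $\hat w\in\mathcal C$ with $\mathrm h(\hat w)\le\mathrm h(w)+\epsilon\mathbf 1$.

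If each objective is an $L$-Lipschitz function of $F$ in the sup norm, an $\epsilon$-cover is an $L\epsilon$-frontier. The non-dominated members of an $\epsilon$-frontier still form one, and no model improves on any of them by more than $\epsilon$ in every objective.

Running times count arithmetic operations, evaluations of the losses and their derivatives, and eigendecompositions. All tolerances below are inverse polynomial in $kR/\epsilon$.

### 2.1 Reduction of known notions of fairness

For equality of opportunity, [15] uses the overall loss $\mathcal L$ and the objectives $\phi(\mathcal L_i^+-\mathcal L_j^+)$. Here $\mathcal L_i^+$ is the loss on the positive examples of group $i$, and we consider the penalties $\phi(z)=|z|$ and $\phi(z)=z^2/2$. These objectives are functions of $F$ with one cell per group and one cell for the negative examples. Equalized odds and disparate mistreatment differ only in the choice of cells.

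Since convexity is not required, true rates are covered as well. Suppose the model predicts $+1$ with probability $1/(1+e^{-\langle x,w\rangle})$. Its error rate and the true and false positive rates of each group are then cell averages of $3$-regular functions. One cover gives the frontier for all these criteria at once.

### 2.2 Learning one PEF classifier

Both of our algorithms begin by shrinking the dataset.

**Lemma 1 (Sampling).** *Suppose every $\ell_{ij}$ is $B$-Lipschitz and bounded by $B$ on $[-\rho,\rho]$, where $\rho\ge1$. Draw $O((kB\rho/\delta)^2)$ independent uniform samples from each cell, and let $\hat F$ be the resulting averages. With probability $0.99$, $\|\hat F(w)-F(w)\|_\infty\le\delta$ for all $\|w\|\le\rho$.*

Let $\Psi=\psi\circ F$ be a scalar objective, let $\hat\Psi=\psi\circ\hat F$, and let $g(u)$ be the (sub)gradient of $\hat\Psi$ given by the chain rule. If the score of some sample under the current model is far from its score under the optimum, a perceptron step along that sample makes substantial progress. We call this step a *kick*. Few kicks can be needed, so we try all possible schedules of them.

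> **Algorithm 1: Descent with kicks** (parameters $a,\eta,T$)
>
> 1. Enumerate the *schedules*: sets of at most $\lfloor R^2/a^2\rfloor$ times $t<T$, each with a sampled point $x_i$ and a sign.
> 2. For each schedule, set $u_0=0$. At a scheduled time put $u_{t+1}=\Pi_{\mathcal W}(u_t\pm ax_i)$. At every other time put $u_{t+1}=\Pi_{\mathcal W}(u_t-\eta g(u_t))$.
> 3. Return the iterate with the smallest value of $\hat\Psi$.

The running time depends on how large a score error $a$ the gradient steps can tolerate. Taylor's theorem suggests $a^2\approx\epsilon$. The next inequality, applied on the line through the iterate and a global minimizer, allows $a^4\approx\epsilon$.

**Lemma 2 (Four-point inequality).** *Let $q\in C^4[-1,2]$ satisfy $|q^{(4)}|\le M$, $q(1)=0$ and $q(-1),q(2)\ge-2\delta$. Then*
$$q'(0)\le-\tfrac12q(0)+\delta+\tfrac1{12}M.$$

**Theorem 1 (Extraction).** *In each case below, Algorithm 1 returns, with probability $0.99$, a model $\hat w\in\mathcal W$ with $\Psi(\hat w)\le\min_{\mathcal W}\Psi+\epsilon$, in time*
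$$\exp\big(O(R^2\epsilon^{-p}\log(kR/\epsilon))\big)\,\mathrm{poly}(n,d).$$

*(a) The losses are $\beta$-regular with $\beta\in\{1,2\}$, and $\psi$ is convex and $1$-Lipschitz in the sup norm, with values and subgradients computable in polynomial time. Here $p=2/\beta$.*

*(b) The losses are non-negative and $C^4$, with $\ell_{ij}(0)\le1$ and first four derivatives bounded by $1$. The objective is*
$$\Psi=\alpha_0\mathcal L+\sum_{i<j}\tfrac12\alpha_{ij}(F_i-F_j)^2,$$
*where $\mathcal L$ is a convex combination of the $F_j$ and the weights $\alpha$ are non-negative and sum to $1$. Some minimizer of $\Psi$ over $\mathbb R^d$ lies in $\mathcal W$. Here $p=1/2$.*

*Proof.* See Appendix A.1, which also proves Lemmas 1 and 2. ∎

**Remark 1.** Part (a) covers prescribed bounds on the loss and the gaps, by taking $\psi$ proportional to the largest violation. Part (b) covers the weighted sums of [15] for logistic regression. In both parts the number of groups enters the exponent only through a logarithm.

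## 3 Tracing the Pareto Frontier

Weighted sums miss the non-convex parts of a frontier, and Lemma 2 does not help when the norm constraint is active. Our main result has neither limitation.

**Theorem 2 (Tracing).** *Let the losses be $\beta$-regular with $\beta\in\{1,2,3\}$. With probability $0.9$, an $\epsilon$-cover can be computed in time*
$$\exp\big(O(k^3R^2\epsilon^{-2/\beta}\log(kR/\epsilon))\big)\,\mathrm{poly}(n,d).$$

*Proof.* See Appendix A.2, which also proves the three lemmas below. ∎

**Remark 2.** With $k=1$, Theorem 2 globally minimizes any $3$-regular non-convex risk over the ball with exponent $2/3$. The algorithm only draws samples, so it also applies to population risks. In particular, it is a proper agnostic learner for a sigmoid neuron under squared loss with bounded labels.

The rest of this section describes the algorithm for $\beta=3$.

### 3.1 A search tree of subspaces

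Replace each loss $\ell(z)$ by $\ell(Rz)/(3R^3)$, and replace $\epsilon$ by $\epsilon/(3R^3)$. The model class is now the unit ball. On $[-1,1]$ we have $|\ell|,|\ell'|,|\ell''|\le1$, and $\ell''$ is $1$-Lipschitz. Set
$$a^3=\frac{\epsilon}{30k^2},\qquad\gamma=\frac{a^4}{2k}.$$
Apply Lemma 1 with $\delta=a^3$ and work in the span of the sampled points, whose dimension is $\mathrm{poly}(k/\epsilon)$. For the rest of this section, $F_j$ and $\mathbb E_j$ refer to the sample. Let $C_j=\mathbb E_jx_ix_i^\top$.

We run a separate search for each *target* $y\in(a^3\mathbb Z)^k\cap[-1,1]^k$. A *node* of the search is a list of orthonormal directions with a guessed coordinate in $\gamma\mathbb Z$ for each. It determines a subspace $\mathcal V$ and a vector $u\in\mathcal V$, and we require $\|u\|\le1$. Let $P$ be the projector onto $\mathcal V^\perp$, and let $Q_j=P\nabla^2F_j(u)P$.

At a node, we represent the unknown remainder $r\in\mathcal V^\perp$ by a matrix $X$ standing for $rr^\top$. The matrix ranges over
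$$\mathcal X=\{X\succeq0:\ X=PXP,\ \operatorname{tr}X\le1-\|u\|^2\},$$
and we minimize the convex quadratic function
$$\Phi(X)=\frac{\|X\|_F^2}{a^2}+\sum_{j=1}^k\left[\frac{\big(F_j(u)+\frac12\langle Q_j,X\rangle-y_j\big)^2}{a^6}+\frac{\mathbb E_j(x_i^\top Xx_i)^2}{a^4}\right].\tag{1}$$
The first term favors matrices spread over many directions. The second asks the quadratic model to hit the target. The third keeps the scores small, so that the quadratic model stays accurate.

The Frank–Wolfe method [14] finds, in $\mathrm{poly}(k/\epsilon)$ time, an $X\in\mathcal X$ with
$$\langle\nabla\Phi(X),X-Y\rangle\le2\quad\text{for all }Y\in\mathcal X.\tag{2}$$
Write $X=\sum_l\lambda_lv_lv_l^\top$ in an orthonormal basis of $\mathcal V^\perp$. The *test directions* of the node are the eigenvectors $v_l$ and the non-zero vectors $Px_i$, normalized.

> **Algorithm 2: Tracing**
>
> For each target $y$:
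>
> 1. Take as roots all nodes whose directions are the eigenvectors of $\sum_jC_j$ with eigenvalue greater than $a^2$.
> 2. At each node, compute $X$. Form the children by appending either one test direction or an orthonormal basis of $\operatorname{span}\{P\nabla F_j(u):j\le k\}$, with all admissible coordinates. Discard nodes of dimension greater than $4k/a^2$.
> 3. At each node, draw $O(k\log(k/\epsilon))$ candidates $u+\xi$, where $\xi=\sum_l\sigma_l\sqrt{\lambda_l}\,v_l$ and the $\sigma_l$ are independent uniform signs.
> 4. Keep the candidate that minimizes $\|F(u+\xi)-y\|_\infty$.

Every candidate is feasible, because $\xi\perp u$ and $\|\xi\|^2=\operatorname{tr}X$.

### 3.2 Why the search succeeds

Fix a target $y$ and a model $w^*$ with $\|F(w^*)-y\|_\infty\le a^3$. A node is *faithful* if its coordinates are those of $w^*$, rounded towards zero. A faithful node is *settled* if

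- $\|P\nabla F_j(u)\|\le a^3$ for all $j$, and
- $|\langle v,w^*\rangle|\le a$ for every test direction $v$.

**Lemma 3.** *The search tree contains a settled node.*

**Lemma 4.** *At a settled node, $\Phi(X)\le21k$.*

**Lemma 5.** *At a settled node, each candidate satisfies $\|F(u+\xi)-y\|_\infty\le26k^2a^3$ with probability at least $1/2$.*

**Remark 3.** Lemma 4 is the central step. It does not follow by comparing $\Phi(X)$ with $\Phi(rr^\top)$, since the latter can be of order $a^{-2}$. The optimality condition (2) involves only the cross term $r^\top Xr$. That term is small because no eigenvector of $X$ correlates with $w^*$.

## 4 Lower Bounds

We use ETH in its randomized form: 3-SAT on $m$ variables has no randomized algorithm with running time $2^{o(m)}$. By sparsification [13], the same holds for formulas with $O(m)$ clauses.

**Theorem 3.** *Assume ETH. There is a constant $C$ such that none of the following tasks can be solved with probability $2/3$ in time $\exp(M/\log^CM)\,\mathrm{poly}(n,d)$.*

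*(a) With $\beta\in\{1,2,3\}$ and $M=R^2\epsilon^{-2/\beta}$: computing an $\epsilon$-frontier for two-group equality of opportunity with the loss $(1-z)_+^\beta$, for either penalty $\phi$.*

*(b) With $M=R^2\epsilon^{-1/2}$: the task of Theorem 1(b), or computing an $\epsilon$-frontier, for two-group equality of opportunity with the logistic loss.*

*(c) With $M=R^2/\epsilon$: the task of Theorem 1(a) for the logistic loss and $O(M)$ groups, where $\psi$ measures the violation of a bound on $\mathcal L$ and of equality of opportunity.*

*Each statement remains true when $R\ge3$ is fixed, and when a sufficiently small $\epsilon$ is fixed.*

*Proof.* See Appendix A.3. ∎

**Remark 4.** The ball holds about $R^2/a^2$ independent signs of size $a$. The hardness comes from distinguishing these signs through a term of order $a^\beta$ in (a), $a^4$ in (b), and $a^2$ in (c). Since the logistic loss is analytic, (b) also shows that no further smoothness improves Theorem 1(b).

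## 5 Additional Related Work

**Fairness–accuracy frontiers.** Liang et al. [18] describe the geometry of the frontier, and Fallah et al. [9] study its estimation. Liu and Vicente [19] approximate it by stochastic multi-gradient descent. Tanji et al. [24] optimize a fairness measure over Pareto efficient models through a bilevel program. Deza et al. [6] give exact mixed-integer formulations of fair regression. Woodworth et al. [26] prove hardness for learning under equalized odds.

**Proper learning with non-convex losses.** Guessing the examples on which an online learner should update is used for margin halfspaces by Diakonikolas, Kane and Manurangsi [7]. The kicks in Algorithm 1 are the same idea. Goel et al. [11] prove conditional lower bounds exponential in $\epsilon^{-2}$ for ReLU training, which are close to the case $\beta=1$ of Theorem 3(a). Kernel methods learn sigmoids improperly [23], also under individual fairness constraints [22], but they do not return a linear model.

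**Relaxation and rounding.** Random signs in an eigenbasis are used to round semidefinite programs by Nemirovski, Roos and Terlaky [20]. Barak, Kothari and Steurer [3] repeatedly fix large eigendirections of a covariance matrix within the sum-of-squares hierarchy. Our search has a similar aim, but needs only the convex problem (1) and an energy increment argument in the style of Frieze and Kannan [10].

**Benign landscapes.** The inequality supplied by Lemma 2 is an approximate form of the weak quasi-convexity of Hardt, Ma and Recht [12]. The boundary between degrees three and four also appears in the work of Ahmadi and Zhang [2] on local minima of polynomials.

## 6 Conclusions & Future Work

For linear models of bounded norm and a fixed number of groups, the unrelaxed PEF frontier can be traced with global guarantees, in polynomial time for each fixed accuracy. The dependence on the accuracy is governed by the smoothness of the loss, and the exponents in the table are optimal under ETH. The algorithms enumerate many cases, and we make no claim about their practical speed.

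The main open problem is the tracing exponent for losses smoother than $3$-regular, such as the logistic loss. It lies in $[1/2,2/3]$. We have also not optimized the factor $k^3$ in Theorem 2, and our rounding step relies on the model class being a Euclidean ball.

## References

1. A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. *ICML*, 2018.
2. A. A. Ahmadi, J. Zhang. Complexity aspects of local minima and related notions. *Advances in Mathematics*, 2022.
3. B. Barak, P. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. *STOC*, 2017.
4. P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.
5. A. Cotter, H. Jiang, K. Sridharan. Two-player games for efficient non-convex constrained optimization. *ALT*, 2019.
6. A. Deza, A. Gómez, A. Atamtürk. Fair and accurate regression: strong formulations and algorithms. arXiv:2412.17116.
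7. I. Diakonikolas, D. Kane, P. Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. *NeurIPS*, 2020.
8. I. Dinur. The PCP theorem by gap amplification. *JACM*, 2007.
9. A. Fallah, M. I. Jordan, A. Ulichney. The statistical fairness-accuracy frontier. arXiv:2508.17622.
10. A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
11. S. Goel, A. Klivans, P. Manurangsi, D. Reichman. Tight hardness results for training depth-2 ReLU networks. *ITCS*, 2021.
12. M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. *JMLR*, 2018.
13. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
14. M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
15. M. M. Kamani, R. Forsati, J. Z. Wang, M. Mahdavi. Pareto efficient fairness in supervised learning: from extraction to tracing. arXiv:2104.01634.
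16. M. M. Khalili, X. Zhang, M. Abroshan. Loss balancing for fair supervised learning. *ICML*, 2023.
17. J. Komiyama, A. Takeda, J. Honda, H. Shimao. Nonconvex optimization for regression with fairness constraints. *ICML*, 2018.
18. A. Liang, J. Lu, X. Mu, K. Okumura. Algorithm design: a fairness-accuracy frontier. arXiv:2112.09975.
19. S. Liu, L. N. Vicente. Accuracy and fairness trade-offs in machine learning: a stochastic multi-objective approach. arXiv:2008.01132.
20. A. Nemirovski, C. Roos, T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming*, 1999.
21. C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.
22. G. Rothblum, G. Yona. Probably approximately metric-fair learning. *ICML*, 2018.
23. S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 2011.
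24. S. Tanji, S. Vaiter, Y. Laguel. Fairness-informed Pareto optimization: an efficient bilevel framework. arXiv:2601.13448.
25. S. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 1992.
26. B. Woodworth, S. Gunasekar, M. Ohannessian, N. Srebro. Learning non-discriminatory predictors. *COLT*, 2017.
27. Y. Zhang, J. D. Lee, M. J. Wainwright, M. I. Jordan. Learning halfspaces and neural networks with random initialization. arXiv:1511.07948.

## A Missing Proofs

### A.1 Extraction

**Proof of Lemma 1.** With $n_0$ samples from a cell, symmetrization and the contraction inequality [4] give
$$\mathbb E\sup_{\|w\|\le\rho}|\hat F_j(w)-F_j(w)|=O(B\rho/\sqrt{n_0}).$$
Sum over $j$ and apply Markov's inequality. ∎

**Proof of Lemma 2.** Interpolate $q$ by a cubic at $-1,0,1,2$. The error formula for the derivative at an interpolation node gives, for some $t\in[-1,2]$,
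$$q'(0)=-\tfrac13q(-1)-\tfrac12q(0)+q(1)-\tfrac16q(2)+\tfrac1{12}q^{(4)}(t).$$
Both outer values have negative coefficients, so the hypotheses give the claim. ∎

**Proof of Theorem 1.** Let $\delta=\epsilon/8$. By Lemma 1, $\mathrm{poly}(kR/\epsilon)$ samples ensure that $|\hat\Psi-\Psi|\le\delta$ on the ball of radius $3R$. Let $w^*$ minimize $\Psi$ over $\mathcal W$. In case (b) it is also a global minimizer.

Take $a=\delta^{1/\beta}$ in case (a) and $a=(\delta/4)^{1/4}$ in case (b). When $\beta=1$, take $g=0$. In all cases $\|g\|\le4R$ on $\mathcal W$.

*Claim.* Let $u\in\mathcal W$ and $r=w^*-u$. Suppose that $|\langle x_i,r\rangle|\le a$ for every sampled point. Then
$$\hat\Psi(u)\le\hat\Psi(w^*)+6\delta\qquad\text{or}\qquad\langle g(u),r\rangle\le-\delta.\tag{3}$$

For $\beta=1$, we have $|\hat\Psi(u)-\hat\Psi(w^*)|\le a=\delta$.

For $\beta=2$, each $\hat F_j(w^*)$ is within $a^2/2$ of its linearization at $u$. Subgradients of $\psi$ have $\ell_1$-norm at most $1$, so convexity gives
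$$\hat\Psi(w^*)\ge\hat\Psi(u)+\langle g(u),r\rangle-\delta/2.$$
This implies (3).

In case (b), put $q(t)=\hat\Psi(u+tr)-\hat\Psi(w^*)$. For $t\in[-1,2]$ the point $u+tr$ has norm at most $3R$. Hence $q(t)\ge-2\delta$, by global minimality of $w^*$.

Along this line, the $l$-th derivative of each $\hat F_j$ is at most $a^l$ in absolute value, for $1\le l\le4$. For a gap $G=\hat F_i-\hat F_j$ we therefore have $|G^{(l)}|\le2a^l$ and $|G|\le|G(w^*)|+4a$. Thus
$$\big|(G^2/2)^{(4)}\big|=\big|GG^{(4)}+4G'G'''+3G''^2\big|\le\big(2|G(w^*)|+36\big)a^4.$$
Also $\hat\Psi(w^*)\le\Psi(0)+\delta\le2$. By Cauchy–Schwarz,
$$\sum_{i<j}\alpha_{ij}|\hat F_i(w^*)-\hat F_j(w^*)|\le\sqrt{2\hat\Psi(w^*)}\le2.$$
So $|q^{(4)}|\le41a^4\le12\delta$. Lemma 2 gives $q'(0)\le-q(0)/2+2\delta$, which implies (3). This proves the claim.

Set $\eta=\delta/(16R^2)$ and build a schedule as follows.

- If some sample has $|\langle x_i,w^*-u_t\rangle|>a$, kick along it with the matching sign. This lowers $\|u_t-w^*\|^2$ by more than $a^2$.
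- Otherwise, if the first alternative of (3) holds, stop.
- Otherwise take a gradient step. This lowers $\|u_t-w^*\|^2$ by at least $2\eta\delta-16R^2\eta^2=\eta\delta$.

Projection does not increase the distance to $w^*$, and the initial squared distance is at most $R^2$. The process therefore uses at most $R^2/a^2$ kicks and stops before time $T=\lceil R^2/a^2+R^2/(\eta\delta)\rceil+1$.

Algorithm 1 tries this schedule. Its output thus satisfies $\hat\Psi(\hat w)\le\hat\Psi(w^*)+6\delta$, and so $\Psi(\hat w)\le\Psi(w^*)+\epsilon$. The number of schedules is $\mathrm{poly}(kR/\epsilon)^{R^2/a^2}$. ∎

### A.2 Tracing

Since $|\ell''|\le1$, we have $-C_j\preceq\nabla^2F_j(w)\preceq C_j$ on the unit ball. The subspace of every node contains the root subspace, so $PC_jP\preceq a^2I$. Hence
$$\|P\nabla^2F_j(w)P\|\le a^2\quad\text{at every node, for all }\|w\|\le1.\tag{4}$$

**Proof of Lemma 3.** The root dimension is at most $k/a^2$, because $\operatorname{tr}\sum_jC_j\le k$. Start at the faithful root and proceed in rounds, always choosing faithful coordinates.

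At the start of a round, append the basis of $\operatorname{span}\{P\nabla F_j(u)\}$, which may be empty. Denote the new node by primes. If the component of $w^*$ in the appended subspace has norm greater than $a$, end the round.

Otherwise $\|u'-u\|\le a$. We have $P'\nabla F_j(u)=0$ and $u'-u\in\mathcal V^\perp$. Integrating (4) along the segment from $u$ to $u'$ gives
$$\|P'\nabla F_j(u')\|\le a^2\|u'-u\|\le a^3.$$
If some test direction $v$ of the new node has $|\langle v,w^*\rangle|>a$, append it and end the round. If there is no such direction, the node is settled.

Each completed round increases $\|(I-P)w^*\|^2$ by more than $a^2$, so fewer than $a^{-2}$ rounds are completed. The dimension never exceeds $k/a^2+(k+1)/a^2+k\le4k/a^2$. None of these nodes is discarded. ∎

**Proof of Lemma 4.** Let $r=Pw^*$ and $Y=rr^\top$. Rounding towards zero gives $\|u\|^2+\|r\|^2\le1$, so $Y\in\mathcal X$. It also gives
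$$\|u+r-w^*\|\le\gamma\sqrt{4k}/a\le a^3.$$

Because the node is settled, $|\langle x_i,r\rangle|=|\langle Px_i,w^*\rangle|\le a$ for all $i$, and $|\langle\nabla F_j(u),r\rangle|\le a^3$. Each $F_j$ is $1$-Lipschitz, so Taylor's theorem yields
$$\big|F_j(u)+\tfrac12\langle Q_j,Y\rangle-y_j\big|\le a^3+\tfrac16a^3+|F_j(u+r)-y_j|\le4a^3.$$
Moreover $\mathbb E_j(x_i^\top Yx_i)^2\le a^4$. The sum over $j$ in (1), evaluated at $Y$, is therefore at most $17k$.

Write $\Phi(X)=\|\mathcal A(X)\|^2$, where $\mathcal A$ is affine and its first block is $X/a$. Condition (2) says that
$$\Phi(X)\le1+\langle\mathcal A(X),\mathcal A(Y)\rangle.$$
The eigenvectors of $X$ are test directions, so the first block contributes
$$\frac{r^\top Xr}{a^2}=\sum_l\lambda_l\frac{\langle v_l,w^*\rangle^2}{a^2}\le\operatorname{tr}X\le1.$$
By Cauchy–Schwarz, the other blocks contribute at most $\sqrt{17k\,\Phi(X)}\le(17k+\Phi(X))/2$. Hence $\Phi(X)\le4+17k\le21k$. ∎

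**Proof of Lemma 5.** Write $\Phi=\Phi(X)$. By Taylor's theorem,
$$|F_j(u+\xi)-y_j|\le|\langle\nabla F_j(u),\xi\rangle|+\big|F_j(u)+\tfrac12\langle Q_j,X\rangle-y_j\big|+\tfrac12\big|\xi^\top Q_j\xi-\langle Q_j,X\rangle\big|+\tfrac16\mathbb E_j|\langle x_i,\xi\rangle|^3.$$
The first term is at most $a^3$, and the second is at most $a^3\sqrt\Phi$.

For the third term, $\xi^\top Q_j\xi$ has mean $\langle Q_j,X\rangle$. By (4) and $2\lambda_l\lambda_{l'}\le\lambda_l^2+\lambda_{l'}^2$, its variance satisfies
$$2\sum_{l\ne l'}\lambda_l\lambda_{l'}(v_l^\top Q_jv_{l'})^2\le2\sum_l\lambda_l^2\|Q_jv_l\|^2\le2a^4\|X\|_F^2\le2a^6\Phi.$$
So the third term has expectation at most $a^3\sqrt{\Phi/2}$.

For the fourth term, a sum with independent signs satisfies $\mathbb E_\sigma\langle x_i,\xi\rangle^4\le3(x_i^\top Xx_i)^2$. By Jensen's inequality, this term has expectation at most $\frac16a^3(3\Phi)^{3/4}$.

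With $\Phi\le21k$, the four bounds add up to at most $13ka^3$. Sum over $j$ and apply Markov's inequality. ∎

**Proof of Theorem 2.** Suppose first that $\beta\le2$. Take a grid of mesh $\epsilon/2$ on a box containing the range of $F$. It has $(R/\epsilon)^{O(k)}$ points. For each grid point $y$, apply Theorem 1(a) with accuracy $\epsilon/2$ to $\psi(F)=\|F-y\|_\infty$, using one sample for all runs. Every value $F(w)$ is within $\epsilon/4$ of some $y$, so the outputs form an $\epsilon$-cover.

Now let $\beta=3$. Projecting a model onto the span of the sample does not change its sample averages. For each target within $a^3$ of an attainable vector, fix one corresponding $w^*$.

There are $(k/\epsilon)^{O(k)}$ targets. By Lemmas 3–5 and a union bound, with probability $0.99$ Algorithm 2 comes within $26k^2a^3$ of all these targets. The target grid and the sampling add at most $3a^3$ to the error, so the total is at most $\epsilon$.

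Each appended direction and its coordinate are chosen from $\mathrm{poly}(k/\epsilon)$ possibilities. A tree therefore has at most $\mathrm{poly}(k/\epsilon)^{4k/a^2}$ nodes, and $4k/a^2=O(k^{7/3}\epsilon^{-2/3})$. Undoing the rescaling gives the stated time. ∎

### A.3 Lower bounds

We use the following consequence of Dinur's quasi-linear PCP theorem [8] and the linear-size reductions to Max-Cut in [21].

> There is a constant $\Delta\in(0,1)$ and a polynomial-time map from 3-SAT formulas with $m$ clauses to pairs consisting of a multigraph and a number $c\le1$. The multigraph has $N=m\operatorname{polylog}m$ vertices, with no loops or isolated vertices. If the formula is satisfiable, some cut contains at least a fraction $c$ of the edges. Otherwise, every cut contains at most a fraction $c-\Delta$.

Each reduction below has a rational parameter $a$, which may be any number below a small constant, and works whenever $R\ge3$ and $R^2\ge8Na^2$. The accuracy $\epsilon$ is a small constant multiple of $a^\beta$, $a^4$ and $a^2$ in (a), (b) and (c), respectively.

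Choosing $R^2=\Theta(Na^2)$ gives $M=\Theta(N)$, and this can be done with either $R$ or $a$ fixed. An algorithm of the excluded speed would then solve 3-SAT in time $2^{o(m)}$.

#### A common dataset for (a) and (b)

The model has a coordinate $w_0$ and one coordinate per vertex. We describe a sample by its signed feature vector $z=yx$, so that its loss is $\ell(\langle z,w\rangle)$. Write $\mathbb E_e$ for the average over edges. We will specify a signed combination
$$\Gamma(w)=\mathbb E_e\sum_lm_l\big[\ell(\langle z_{e,l},w\rangle)-\ell(0)\big]=A(w)-B(w),$$
where the $m_l$ are rational and $\sum_l|m_l|=O(1)$. The terms with $m_l>0$ form $A$, and the others form $-B$. We will also specify constants $K\le144$ and $\sigma\le1$.

Let $\pi=10^{-3}$, and let $\nu>0$ be a sufficiently small rational constant. The dataset has three parts, where *mass* means a fraction of all samples.

- The positives of group 1 have mass $\pi$, all at $z=-e_0$.
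- The positives of group 2 have mass $\pi$. For each $m_l<0$, mass $\nu|m_l|$ is spread evenly over the vectors $z_{e,l}$. The rest is at $z=0$.
- The negatives have mass $1-2\pi$. Mass $3\pi K$ is at $z=\sigma e_0$. For each $m_l>0$, mass $\nu m_l$ is spread evenly over the vectors $z_{e,l}$. The rest is at $z=0$.

Polynomially many samples realize these masses. The gap is
$$G=\mathcal L_1^+-\mathcal L_2^+=\ell(-w_0)-\ell(0)-\nu B/\pi.$$
Put $U(w_0)=3\pi[\ell(-w_0)+K\ell(\sigma w_0)]$. Then $\mathcal L+2\pi G=U+\nu\Gamma+\text{const}$.

For a rational $\bar G>0$, let $\mu=2\pi/\bar G$ and $\Psi=\mathcal L+\frac\mu2G^2$. Completing the square gives
$$\Psi(w)=\Psi_0+\big(U(w_0)-\min U\big)+\nu\Gamma(w)+\tfrac\mu2\big(G(w)-\bar G\big)^2,\tag{5}$$
where $\Psi_0$ is an explicit constant.

In the satisfiable case we will exhibit a model $w^\circ\in\mathcal W$ with $G(w^\circ)=O(1)$ and small $\Psi(w^\circ)$. In the unsatisfiable case we will bound $\Psi$ from below everywhere. For either penalty $\phi$, an $\epsilon$-frontier contains a model with $\Psi\le\Psi(w^\circ)+O(\epsilon)$. It therefore suffices to separate the two values by $\Omega(a^\beta)$ in (a) and by $\Omega(a^4)$ in (b).

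#### Proof of Theorem 3(a)

Let $\ell(z)=(1-z)_+^\beta$. Take $(K,\sigma)=(4,\frac12)$ if $\beta=1$, and $(K,\sigma)=(4\cdot6^{\beta-1},\frac14)$ otherwise. Writing $\omega=w_0/2$, there is a constant $c_U>0$ such that
$$U(w_0)-U(2)\ge c_U|1-\omega|^\beta.$$
For $\beta=1$ this follows from $U/(3\pi)\ge3+|w_0-2|$. For $\beta=2,3$, it holds because $U$ is convex, $U'(2)=0<U''(2)$, and $U$ grows like $|w_0|^\beta$ in both directions.

Let $S(t)=\sum_{l=0}^{\beta+1}b_l(t+t_l)_+^\beta$ be the centered B-spline of degree $\beta$, scaled so that $S(0)=1$. Here $t_l=\frac{\beta+1}2-l$, and $b_l$ is proportional to $(-1)^l\binom{\beta+1}l$. We have $0\le S\le1$, and $S$ vanishes outside $(-2,2)$.

Fix a rational $\rho\le1/8$ with $(1+\rho)^3/(1-4\rho)\le1+\Delta/2$, and let $a\le1/4$. For each edge, each of its two orientations $(i,j)$, and each $l$, use the coefficient $-b_l$ and the vector
$$z=\tfrac12(1+a-\rho at_l)\,e_0-\tfrac12(e_i-e_j),$$
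which has norm at most $1$.

Put $D=(w_i-w_j)/2$. For $\omega>0$, the terms of one orientation add up to
$$-(\omega\rho a)^\beta\,S\!\left(\frac{1-\omega-\omega a+D}{\omega\rho a}\right).\tag{6}$$
By the symmetry $l\mapsto\beta+1-l$, their sum is at most $(|\omega|\rho a)^\beta$ in absolute value for every real $\omega$. Set
$$\bar G=3^\beta-1+\frac\nu\pi\sum_{m_l<0}|m_l|.$$

*Satisfiable case.* Let $w_0^\circ=2$, and let $w_i^\circ=\pm a$ according to a large cut. By (6), each cut edge contributes $-(\rho a)^\beta$ and each other edge contributes $0$. All the losses $\ell(\langle z_{e,l},w^\circ\rangle)$ are $O(a^\beta)$, so $|G-\bar G|=O(a^\beta)$. By (5),
$$\Psi(w^\circ)\le\Psi_0-\nu(\rho a)^\beta c+O(a^{2\beta}).$$

*Unsatisfiable case.* Suppose first that $|1-\omega|\ge\rho a$. Then $|\omega|\rho a\le2|1-\omega|$, so $|\Gamma|\le16|1-\omega|^\beta$. For $\nu\le c_U/16$, (5) gives $\Psi\ge\Psi_0$.

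Suppose instead that $|1-\omega|<\rho a$. Then (6) is non-zero only if $|D-a|\le4\rho a$. This holds for at most one orientation of each edge. Call an edge *active* if it holds for one.

Assign vertex $i$ the parity of $\lfloor w_i/(2a)+\tau\rfloor$, with a common $\tau$ uniform on $[0,1]$. Each active edge is cut with probability at least $1-4\rho$. So at most a fraction $(c-\Delta)/(1-4\rho)$ of the edges is active. Since $\omega^\beta\le(1+\rho)^3$, we obtain
$$\Psi\ge\Psi_0-\nu(\rho a)^\beta(c-\Delta/2).$$
For small $a$, the satisfiable and unsatisfiable values differ by $\Omega(a^\beta)$. ∎

#### Proof of Theorem 3(b)

Let $\ell$ be the logistic loss, and put
$$\kappa(t)=\tfrac12[\ell(t)+\ell(-t)]-\ell(0)=\log\cosh(t/2)=\frac{t^2}8-\frac{t^4}{192}+O(t^6).$$
Take $(K,\sigma)=(2,1)$, so that $U$ is minimized at $w_0=\log2$. Choose $\bar G$ in $[\log\frac32,\ \log\frac32+\nu a^2]$. With $\chi=a^2/16$ and $\theta=\Delta/4$, define
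$$\Gamma(w)=\mathbb E_{e=\{i,j\}}\Big[\sum_{v\in e}\big(4\kappa(w_v/2)-(1+\chi)\kappa(w_v)\big)-\chi\theta\,\kappa\big(\tfrac{w_i-w_j}2\big)\Big].$$
This has the required form, with $B\ge0$.

*A global minimizer lies in $\mathcal W$.* As $|t|\to\infty$, we have $4\kappa(t/2)-\kappa(t)\sim|t|/2$. So for small $a$, (5) shows that $\Psi$ is coercive. Let $w^*$ be a global minimizer.

Stationarity in $w_0$ reads $\pi+\mu G=6\pi e^{-w_0}$. If $G>\bar G$, this forces $w_0<\log2$, and then $G<\log\frac32\le\bar G$, a contradiction. Hence $\mu G\le2\pi$ and $w_0^*\ge\log2$.

Let $i$ be a vertex maximizing $|w_i^*|$. By symmetry we may assume $t=w_i^*\ge0$. Then $0\le(w_i^*-w_j^*)/2\le t$ for all $j$, so $\partial_iB\ge0$ and
$$0=\partial_i\Psi/\nu=\partial_iA+(1-\mu G/\pi)\,\partial_iB\ge\partial_i\Gamma.$$
With $s=\tanh(t/4)$, we have $2\kappa'(t/2)=s$ and $\kappa'(t)=s/(1+s^2)$. The derivative of each edge term at $i$ is therefore at least
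$$\frac{s}{1+s^2}\big(s^2-\chi(1+\theta/2)\big).$$
This is positive if $t\ge2a$. So $|w_i^*|<2a$ for all vertices.

It follows that $B(w^*)=O(a^2)$. Now $G\le\bar G$ gives $\log(1+e^{w_0^*})\le\log3+O(a^2)$, so $w_0^*\le1$. Thus $\|w^*\|^2\le1+4Na^2\le R^2$.

*The value.* If $w_i=a\zeta_i$ with $|\zeta_i|\le2$, Taylor expansion gives
$$\frac{256}{a^4}\Gamma(w)=\mathbb E_e\Big[(\zeta_i^2-1)^2+(\zeta_j^2-1)^2-2-\tfrac\theta2(\zeta_i-\zeta_j)^2\Big]+O(a^2).\tag{7}$$

In the satisfiable case, take $w_0^\circ=\log2$ and let $\zeta_i=\pm1$ according to a large cut. Then $|G-\bar G|=O(\nu a^2)$. By (5) and (7),
$$\Psi(w^\circ)\le\Psi_0-\frac{\nu a^4}{256}\big(2+2\theta c-O(a^2+\nu)\big).$$

In the unsatisfiable case, apply (7) at $w^*$. Let $d_i=\big||\zeta_i|-1\big|$, and let $I_e$ indicate that the signs of $\zeta$ cut the edge $e$, counting $0$ as positive. Then $(\zeta_i^2-1)^2\ge d_i^2$ and
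$$(\zeta_i-\zeta_j)^2\le4I_e+4(d_i+d_j)+2(d_i^2+d_j^2).$$
Since $(1-\theta)d^2-2\theta d\ge-2\theta^2$ for all $d$, the bracket in (7) is at least $-2-2\theta I_e-4\theta^2$. Using $\mathbb E_eI_e\le c-4\theta$, we get
$$\min\Psi\ge\Psi_0-\frac{\nu a^4}{256}\big(2+2\theta c-4\theta^2+O(a^2)\big).$$
For small $\nu$ and $a$, the two values differ by $\Omega(a^4)$. Dividing $\Psi$ by $1+\mu$ puts it in the form required by Theorem 1(b). ∎

#### Proof of Theorem 3(c)

We reduce from not-all-equal 3-SAT with $N$ variables, $O(N)$ clauses and three distinct variables per clause. By the standard linear-size reduction from 3-SAT, this problem has no $2^{o(N)}$-time algorithm under ETH.

Consider the following linear forms $f(w)$: the form $w_0$, the form $w_i$ for each variable, and the signed sum $\pm w_i\pm w_j\pm w_l$ of the literals of each clause. Create one group per form. Its positives have the scores $f(w)/2$ and $-f(w)/2$ in equal numbers, so their loss is $\log2+\kappa(f(w)/2)$. These groups share half of the total mass.

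The negatives have the other half. They lie at $z=e_0$ and $z=-e_0$ in the ratio $(1+a):(1-a)$, so their loss is $\log2+\kappa(w_0)-aw_0/2$. Let $a\le1/10$ and $\epsilon=10^{-4}a^2$, and define
$$\psi=\max\Big\{\mathcal L-\log2+a^2/8,\ \ \tfrac12\max_{i,j}|\mathcal L_i^+-\mathcal L_j^+|\Big\}.$$
This is a convex, $1$-Lipschitz function of the cell losses.

If the formula is satisfiable, take $w_0=a$ and let $w_i=\pm a$ according to a satisfying assignment. Every form then equals $\pm a$, so all gaps vanish. Since $\kappa(t)\le t^2/8$, we also have $\mathcal L\le\log2-11a^2/64$. Hence $\min\psi\le0$.

Conversely, suppose $\psi\le\epsilon$ at some $w$. Then
$$\tfrac12\kappa(w_0)-\tfrac14aw_0\le\mathcal L-\log2\le-a^2/8+\epsilon.$$
This gives $w_0\ge0.49a$. It also gives $w_0\le1$, because $\kappa(t)/t$ is increasing for $t>0$ and $\kappa(1)>a/2$.

For $t\ge0.9w_0$, the function $\kappa(t/2)$ has slope at least $w_0/20$. So a form with $|f(w)|\notin[0.9w_0,1.1w_0]$ would create a gap of at least $w_0^2/200>2\epsilon$, which is impossible.

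If the three literals of some clause had the same sign, their sum would have absolute value at least $2.7w_0$. The signs of the $w_i$ therefore satisfy every clause. ∎
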